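# Vanishing Diffusion Selects the Density of Steady Planar Nonhomogeneous Asymmetric Fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the existence and control theory of steady planar flows with variable density, the density is postulated to be a function $\eta(\psi)$ of the stream function. We ask whether this density is obtained when a mass diffusivity $\kappa$ tends to zero. In general it is not. If the inflow density is $\eta(\psi)$ with $\eta$ continuous, the limit is $\eta(\psi^\sharp)$, where $\psi^\sharp$ is the stream function flattened on every eddy. For Lipschitz $\eta$, the uniform error is at most
$$120\,\mathrm{Lip}(\eta)\,\kappa^{1/2}\big(\|\mathrm{rot}\,u\|_{L^1(\Omega)}+\|u\cdot\tau\|_{L^1(\partial\Omega)}\big)^{1/2}.$$
This bound holds for every solenoidal $H^1$ velocity with nonzero inflow, in every bounded $C^2$ domain whose holes are impermeable. It needs no hypothesis on stagnation points, and the power of $\kappa$ is optimal. For the micropolar system with coercive viscous terms, we deduce that diffusive solutions converge, along subsequences, to weak solutions with the flattened density. In an explicit example, no limit density is a function of $\psi$. For bounded closed convex sets of boundary controls we obtain optimal solutions, and for large viscosities and Lipschitz $\eta$ the optimal values converge at the rate $\kappa^{1/2}$. For $\eta\in C^1$ and a nondegenerate optimal flow, we derive optimality conditions in which each eddy contributes a point source.

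## 1 Introduction

In a steady motion of an incompressible fluid with variable density, such as a stratified stream, the density is constant along streamlines. Its values at an inlet determine it on the streamlines that start there. They say nothing about an eddy, whose streamlines never reach the boundary. Any theory of these flows needs a rule that fills this gap.

We consider this question for asymmetric (micropolar) fluids, whose particles carry an angular velocity of their own. In a plane domain $\Omega$ with boundary $\Gamma$, the velocity $u$, microrotation $w$, density $\rho$ and pressure $p$ satisfy
$$
\left\{\begin{aligned}
-\mu_1\Delta u+\rho u\cdot\nabla u+\nabla p&=2\mu_r\,\mathrm{rot}\,w+\rho f,\\
-\mu_2\Delta w+\rho u\cdot\nabla w+4\mu_rw&=2\mu_r\,\mathrm{rot}\,u+\rho g,\\
u\cdot\nabla\rho=0,\qquad \mathrm{div}\,u&=0.
\end{aligned}\right.\tag{1}
$$
Here $\mathrm{rot}\,u=\partial_1u_2-\partial_2u_1$, $\mathrm{rot}\,w=[\partial_2w,-\partial_1w]$, and $\mu_1=\mu+\mu_r$, with $\mu,\mu_2>0$ and $\mu_r\ge0$. For $\mu_r=0$, the pair $[u,\rho]$ solves the nonhomogeneous Navier–Stokes equations.

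The rule in use goes back to Frolov [7]. One writes $u=\mathrm{rot}\,\psi$, finds a function $\eta$ such that $\eta(\psi)$ is the prescribed density on a boundary arc $\Gamma_0$, and sets
$$\rho=\eta(\psi)\quad\text{in all of }\Omega.\tag{2}$$
This rule underlies the existence theorems of Santos [16] for discontinuous densities, of He and Liao [10] and Zimmermann [21] for variable viscosities, and of Vitoriano e Silva [19] for system (1). Illarionov [11] used it for boundary control. Mallea-Zepeda, Ortega-Torres and Villamizar-Roa [13] control (1) with a cost that contains $\|\eta(\psi)-\rho_d\|^2$. Thus the density which (2) assigns to the eddies is part of what they optimize.

We ask whether this is the density that a weakly diffusive fluid would have. We replace the transport equation by
$$u\cdot\nabla\rho=\kappa\Delta\rho\ \text{ in }\Omega,\qquad \kappa\,\partial_n\rho+u_n^-\big(\rho-\eta(\psi)\big)=0\ \text{ on }\Gamma,\tag{3}$$
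where $u_n=u\cdot n$ and $u_n^\pm=\max(\pm u_n,0)$. This is the Danckwerts boundary condition: it prescribes the mass flux where fluid enters, and allows no diffusive flux elsewhere. In the convective terms of (1) we replace $\rho u$ by the total mass flux $\rho u-\kappa\nabla\rho$. The result is a simplified Kazhikhov–Smagulov model (cf. [2]). Our results are the following.

1. For every admissible $H^1$ velocity, the solution of (3) converges uniformly to $\eta(\psi^\sharp)$. The function $\psi^\sharp$ equals $\psi$ outside the eddies, and on each eddy it equals the value of $\psi$ on the boundary of that eddy. The error bound has an absolute constant and an optimal exponent (Theorem 1 and Proposition 1).
2. If the viscous terms are coercive, solutions of the coupled diffusive system converge, along subsequences, to weak solutions of (1) with $\rho=\eta(\psi^\sharp)$. For Lipschitz $\eta$ and large viscosities, the limit is unique and the error is $O(\sqrt\kappa)$ (Theorem 2). Rule (2) can fail by an amount of order one, however large the viscosities are (Corollary 1).
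3. For bounded closed convex control sets, the control problem with the selected density is solvable. For Lipschitz $\eta$ and large viscosities, it is the limit of the diffusive control problems (Theorem 3). We derive its optimality conditions for $\eta\in C^1$ under a nondegeneracy hypothesis on the optimal flow (Theorem 4).

That weak diffusion homogenizes a transported quantity inside closed streamlines is a classical principle; see Batchelor [4] and Rhines and Young [15]. Rigorous averaging theorems for a given flow are due to Freidlin and Wentzell [6] for nondegenerate stream functions, and to Barret and von Renesse [3] for $C^2$ stream functions. Berestycki, Hamel and Nadirashvili [5] describe large-drift limits through first integrals. These results give no rate. Novikov, Papanicolaou and Ryzhik [14] analyze layers of width $\sqrt\kappa$ in smooth cellular flows. In the coupled problem the velocity varies with $\kappa$ and with the control, and its streamline pattern is unknown. We therefore need an estimate that is uniform on bounded subsets of $H^1$, and we know of no earlier estimate of this kind.

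Our proof uses the maximum principle to produce a curve that crosses a band of streamlines, and then balances advective and diffusive fluxes on one side of that curve. Combining the planar maximum principle with an energy bound is an idea of Lebesgue [12], used for divergence-free drifts in [17]. Flattening also goes back to [12], and $\psi\mapsto\psi^\sharp(x)$ is a nonlinear functional of the type constructed by Aarnes [1]. The existence argument is the usual Leray–Hopf one.

Section 2 defines the flattened stream function, the weak solutions and the control problem. Section 3 contains the main estimate. Sections 4 and 5 treat the coupled system and its optimal solutions, and Section 6 gives the optimality conditions.

## 2 Statement of the Problem

### 2.1 Function Spaces

Let $Q\subset\mathbb R^2$ be the closed region bounded by a $C^2$ Jordan curve $\Gamma_e$. The domain $\Omega$ is obtained by removing from the interior of $Q$ finitely many disjoint closed $C^2$ Jordan regions, called obstacles. Their boundary $\Gamma_2$ may be empty, and $\Gamma=\Gamma_e\cup\Gamma_2$. We write $n$ for the outward normal and $\tau=[-n_2,n_1]$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Set
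$$\mathbf H_\sigma=\{u\in H^1(\Omega)^2:\ \mathrm{div}\,u=0,\ u_n=0\text{ on }\Gamma_2\},\qquad \mathbf H_*=\{u\in\mathbf H_\sigma:\ u_n\not\equiv0\}.$$

Fix $x_0\in\Gamma_e$. Each $u\in\mathbf H_\sigma$ has a unique stream function $\psi=Nu\in H^2(\Omega)$ with $u=\mathrm{rot}\,\psi$ and $\psi(x_0)=0$. Since $\partial_\tau\psi=u_n$, we can extend $\psi$ continuously by a constant to each obstacle. The operator $N:\mathbf H_\sigma\to C(Q)$ is compact. We put
$$\mathcal C(u)=\|\mathrm{rot}\,u\|_1+\|u\cdot\tau\|_{L^1(\Gamma)}=\|\Delta\psi\|_1+\|\partial_n\psi\|_{L^1(\Gamma)}.$$
Then $0<\mathcal C(u)\le C\|u\|_{H^1}$ for $u\ne0$.

We use three standard facts.

**(F1)** If $\varphi\in H^1(\Omega)\cap C(\overline\Omega)$ vanishes on the relative boundary of a relatively open set $G\subset\overline\Omega$, then $\varphi1_G\in H^1(\Omega)\cap C(\overline\Omega)$ and $\nabla(\varphi1_G)=1_G\nabla\varphi$. The same holds on the curve $\Gamma_e$.

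**(F2)** If $\theta\in H^1(\Omega)$ and $|(\nabla\theta,\nabla\varphi)|\le A\|\varphi\|_{W^{1,4/3}}$ for all $\varphi\in H^1(\Omega)$, then $\|\nabla\theta\|_4\le CA$ (see [18]).

**(F3)** If $K\subset Q$ is compact and connected, each component of $Q\setminus K$ has connected boundary relative to $Q$. This is the Brouwer property of the disc [20, Chapter II, §4].

### 2.2 The Flattened Stream Function

For $\psi\in C(Q)$, a *level component* is a connected component of a level set of $\psi$. Let $\mathcal T$ be the union of the level components that meet $\Gamma_e$. The components of $Q\setminus\mathcal T$ are the *eddies* of $\psi$.

A *lasso at* $x\in Q$ is a compact connected subset of $Q$ that meets $\Gamma_e$ and also meets every path in $Q$ from $x$ to $\Gamma_e$.

**Lemma 1.** *The boundary of each eddy lies in a single level component contained in $\mathcal T$. Let $K(x)$ be this component if $x$ belongs to the eddy, and the level component of $x$ if $x\in\mathcal T$. Let $\psi^\sharp(x)$ be the value of $\psi$ on $K(x)$. Then $\psi^\sharp\in C(Q)$, and $K(x)$ is a lasso at $x$. Any two lassos at $x$ intersect. Moreover,*
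$$\min_K\psi\le\psi^\sharp(x)\le\max_K\psi\quad\text{for every lasso $K$ at $x$},\tag{4}$$
$$\|\psi_1^\sharp-\psi_2^\sharp\|_{C(Q)}\le\|\psi_1-\psi_2\|_{C(Q)}.\tag{5}$$

*Proof.* A sequence of level components meeting $\Gamma_e$ has a subsequence that converges in the Hausdorff metric. The limit is connected, meets $\Gamma_e$, and $\psi$ is constant on it. Hence $\mathcal T$ is closed. It is also connected, because it contains $\Gamma_e$. By (F3), the boundary $\partial E\subset\mathcal T$ of an eddy $E$ is connected.

Suppose that $\psi(x^1)<c<\psi(x^2)$ for some $x^1,x^2\in\partial E$. Let $U$ be the component of $\{\psi<c\}$ containing $x^1$. Let $L$ be the relative boundary of the component of $Q\setminus\overline U$ containing $x^2$. By (F3), $L$ is connected. Also $\psi=c$ on $L$, and $L$ meets every connected subset of $Q$ containing $x^1$ and $x^2$. Apply this to $E\cup\{x^1,x^2\}$ and to $K(x^1)\cup\Gamma_e\cup K(x^2)$. We find that $L$ meets both $E$ and $\Gamma_e$, contrary to $E\cap\mathcal T=\emptyset$. This proves the first assertion, and it follows that $K(x)$ is a lasso at $x$.

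If a connected set $V$ is not contained in an eddy, it meets the boundary of each eddy that it meets, so $\psi^\sharp(V)\subset\psi(V)$. Since $Q$ is locally connected, $\psi^\sharp$ is continuous.

Suppose that $K_1,K_2$ are disjoint lassos at $x$. Follow a path from $x$ to $\Gamma_e$ until it first meets $K_1\cup K_2$, say in $K_1$. Then $x$ and $K_1$ lie in one component of $Q\setminus K_2$. This component contains a path from $x$ to $\Gamma_e$, a contradiction. Intersecting $K$ with $K(x)$ gives (4). Intersecting the sets $K(x)$ of $\psi_1$ and $\psi_2$ gives (5). ⋄

### 2.3 Definition of Weak Solution

Given $u\in\mathbf H_*$, $\kappa>0$ and a bounded Borel function $b$ on $\Gamma_e$, we seek $\theta\in H^1(\Omega)$ such that
$$\kappa(\nabla\theta,\nabla\varphi)+(u\cdot\nabla\theta,\varphi)+\int_{\Gamma_e}u_n^-(\theta-b)\varphi=0\qquad\forall\varphi\in H^1(\Omega).\tag{6}$$
Equivalently,
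$$(\theta u-\kappa\nabla\theta,\nabla\varphi)=\int_{\Gamma_e}(u_n^+\theta-u_n^-b)\varphi\qquad\forall\varphi\in H^1(\Omega).\tag{7}$$

**Lemma 2.** *Problem (6) has a unique solution $\theta=\theta_b$. It is continuous on $\overline\Omega$, it satisfies $\inf b\le\theta\le\sup b$, and*
$$\kappa\|\nabla\theta\|^2\le\|b\|_\infty^2\|u_n\|_{L^1(\Gamma)},\qquad\kappa\|\nabla\theta\|_4\le C\|b\|_\infty\|u\|_{H^1}.\tag{8}$$
*For every $k$, each component of $\{x\in\overline\Omega:\theta(x)>k\}$ contains a point of $\Gamma_e$ where $b>k$.*

*Proof.* The quadratic form of (6) is
$$\mathcal E(\varphi)=\kappa\|\nabla\varphi\|^2+\tfrac12\int_{\Gamma_e}|u_n|\varphi^2.$$
It is coercive because $u_n\not\equiv0$, so the Lax–Milgram theorem applies. For $\varphi=(\theta-k)^+$, equation (6) reads
$$\mathcal E(\varphi)=\int_{\Gamma_e}u_n^-(b-k)\varphi.\tag{9}$$
Taking $k=\sup b$ gives the upper bound, and the lower bound is symmetric. The choice $\varphi=\theta$ gives the first estimate in (8). The second follows from (7) and (F2), and it implies continuity. By (F1), identity (9) also holds for $\varphi=(\theta-k)1_G$, where $G$ is a component of $\{\theta>k\}$. Its left side is then positive, which proves the last assertion. ⋄

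Let $\eta:\mathbb R\to(0,\infty)$ be bounded and uniformly continuous, with a nondecreasing concave modulus of continuity $\varpi$. We define the density and the mass flux by
$$R_\kappa(u)=\theta_{\eta(Nu)}\quad(\kappa>0),\qquad R_0(u)=\eta\big((Nu)^\sharp\big),$$
$$M_\kappa(u)=R_\kappa(u)u-\kappa\nabla R_\kappa(u)\quad(\kappa>0),\qquad M_0(u)=R_0(u)u.$$

**Remark 1.** Only the values of $\eta$ on $\psi(\Gamma_e)$ matter. Suppose that $u_n<0$ on an arc $\Gamma_0$ and $u_n\ge0$ elsewhere. Then $\psi(\Gamma_e)=\psi(\overline\Gamma_0)$, and every positive continuous inlet density has the form $\eta(\psi)$. In this case $R_\kappa$ and $R_0$ depend only on the physical data. In contrast, (2) may also depend on how $\eta$ is extended to $\mathbb R$.

We write $y=[u,w]\in\mathbb H=\mathbf H_\sigma\times H^1(\Omega)$ and assume that $F=[f,g]\in L^2(\Omega)^3$. Let $\gamma y=[u|_{\Gamma_e},w|_\Gamma]$ and $\mathbb V=\ker\gamma$. As in [13], we impose on $\Gamma_2$ the Navier condition with friction coefficient $\alpha\ge0$. For $\zeta=[v,z]$, and with $D$ the symmetric gradient, the viscous terms give the form
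$$
\begin{aligned}
a(y,\zeta)={}&2\mu_1(Du,Dv)+2\alpha\mu_1\int_{\Gamma_2}u\cdot v+\mu_2(\nabla w,\nabla z)\\
&+4\mu_r(w,z)-2\mu_r(\mathrm{rot}\,w,v)-2\mu_r(\mathrm{rot}\,u,z).
\end{aligned}
$$
In Sections 4–6 we assume that, for some $c_0>0$,
$$a(\zeta,\zeta)\ge c_0\|\zeta\|_{H^1}^2\qquad\forall\zeta\in\mathbb V.\tag{10}$$
On $\mathbb V$ we have $a(\zeta,\zeta)\ge2\mu_1\|Dv\|^2-\mu_r\|\mathrm{rot}\,v\|^2+\mu_2\|\nabla z\|^2$. If $\Gamma_2=\emptyset$, then $\|\mathrm{rot}\,v\|^2=2\|Dv\|^2$, so (10) holds for all viscosities. In general, Korn's inequality gives (10) when $\mu_r/\mu$ is small. To discuss large viscosities, we multiply $\mu,\mu_r,\mu_2$ by a common factor $\nu\ge1$.

**Definition 1.** Let $0\le\kappa\le1$. A weak solution of problem $(P_\kappa)$ with boundary datum $h$ is a pair $y=[u,w]\in\mathbf H_*\times H^1(\Omega)$, with density $R_\kappa(u)$, such that $\gamma y=h$ and
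$$\nu a(y,\zeta)+(\mathcal B_\kappa(y),\zeta)=0\quad\forall\zeta\in\mathbb V,\qquad \mathcal B_\kappa(y)=M_\kappa(u)\cdot\nabla y-R_\kappa(u)F.\tag{11}$$

### 2.4 Statement of the Boundary Control Problem

Let $\mathcal U\subset\gamma(\mathbb H)$ be nonempty, bounded, closed and convex in the $H^{1/2}$ norm. We assume that the normal velocity of each element of $\mathcal U$ is not identically zero. This holds when, as in [13], an inflow or outflow is fixed on an arc $\Gamma_0\subset\Gamma_e$ and the controls act on $\Gamma_1=\Gamma_e\setminus\Gamma_0$ and $\Gamma_3=\Gamma\setminus\Gamma_0$.

Put $\mathbb X=\{y\in\mathbb H:\gamma y\in\mathcal U\}$, and let $\mathcal S_\kappa$ be the set of weak solutions of $(P_\kappa)$ in $\mathbb X$. Given $\beta_i\ge0$ and targets $u_d,w_d,\rho_d$ in $L^2$, we use the cost of [13] with the density $R_\kappa$:
$$J_\kappa(y)=I(y)+\frac{\beta_4}2\|R_\kappa(u)-\rho_d\|^2,$$
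$$I(y)=\frac{\beta_1}2\|\mathrm{rot}\,u\|^2+\frac{\beta_2}2\|u-u_d\|^2+\frac{\beta_3}2\|w-w_d\|^2+\frac{\beta_5}2\|u\|^2_{H^{1/2}(\Gamma_1)}+\frac{\beta_6}2\|w\|^2_{H^{1/2}(\Gamma_3)}.$$
The control problem is to find a minimizer for
$$j_\kappa=\inf\{J_\kappa(y):y\in\mathcal S_\kappa\}.\tag{12}$$

## 3 Vanishing Diffusion for a Given Velocity

### 3.1 The Main Estimate

Fix $u\in\mathbf H_*$, $\kappa>0$ and $x\in\overline\Omega$. Write
$$\psi=Nu,\qquad\sigma=\psi^\sharp(x),\qquad\ell=\sqrt{\kappa\,\mathcal C(u)}.$$
For $t>0$, let $B_t$ be the component of $\{|\psi-\sigma|<t\}\subset Q$ that contains $K(x)$.

**Lemma 3.** *Let $0\le b\le1$, with $b=0$ on $\Gamma_e\cap B_T$. Put $\theta=\theta_b$ and $S(t)=\sup_{B_t\cap\overline\Omega}\theta$. If $0<t<t+\delta\le T$, then*
$$S(t)\le\frac{20\,\ell}{\delta}\,S(t+\delta).$$

*Proof.* **Step 1: a cutoff that is constant along streamlines.** Let $r=|\psi-\sigma|$ on $B_{t+\delta}$ and $r=t+\delta$ elsewhere. By (F1), $r\in H^1(\Omega)\cap C(\overline\Omega)$ and
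$$\nabla r=1_{B_{t+\delta}}\,\mathrm{sgn}(\psi-\sigma)\nabla\psi\ \text{ in }\Omega,\qquad\partial_\tau r=1_{B_{t+\delta}}\,\mathrm{sgn}(\psi-\sigma)\,u_n\ \text{ on }\Gamma_e.\tag{13}$$
Set $\chi(s)=\min(s-t,\,t+\delta-s)^+$ and $\xi=\chi(r)$. Then $u\cdot\nabla\xi=0$ in $\Omega$ and $b\xi=0$ on $\Gamma_e$.

Let $H$ be the primitive of $1_{\{t<|s-\sigma|<t+\delta\}}$ with $H(\sigma)=0$. Since $|H|\le\delta$,
$$\|\nabla\xi\|^2\le(\nabla H(\psi),\nabla\psi)=\int_\Gamma H(\psi)\,\partial_n\psi-(H(\psi),\Delta\psi)\le\delta\,\mathcal C(u).$$

**Step 2: an energy inequality.** Put
$$X=\|\xi\nabla\theta\|,\qquad Y=\int_{\Gamma_e}|u_n|\theta^2\xi^2,\qquad Z=\|\theta\nabla\xi\|.$$
Take $\varphi=\theta\xi^2$ in (6). Since $u\cdot\nabla\xi=0$, the convective and boundary terms add up to $Y/2$. Together with Step 1, this gives
$$Y\le2\kappa(2XZ-X^2),\qquad Z^2\le\delta\,\mathcal C(u)\,S(t+\delta)^2.\tag{14}$$

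**Step 3: a crosscut.** We may assume that $S(t)>0$. Fix $0<k<S(t)$ and a point $z\in K(x)\cap\Gamma_e$. Some component $G$ of $\{\theta>k\}$ meets $B_t$. By Lemma 2, $G$ contains a point $z'\in\Gamma_e\setminus B_T$. Thus $r(z)=0$ and $r(z')=t+\delta$.

The connected set $B_t\cup G$ contains $z$ and $z'$, and it is disjoint from the compact set
$$\Sigma=\{x'\in\overline\Omega:\ \theta(x')\le k,\ |\psi(x')-\sigma|\ge t\}.$$
Hence $z$ and $z'$ lie in one component of the relatively open set $Q\setminus\Sigma$. Join them in this component by a simple arc that meets $\Gamma_e$ only at its ends. The arc may cross obstacles. It cuts $Q$ into two closed Jordan regions. Let $Q_1$ be the one that contains the counterclockwise arc $A\subset\Gamma_e$ from $z$ to $z'$.

The function $\iota=1_{Q_1}\,\mathrm{sgn}(\psi-\sigma)$ is locally constant near $\Sigma$. By (13),
$$\int_{\Gamma_e}u_n\,\iota\,\xi^2=\int_A\chi(r)^2\,\partial_\tau r=\int_0^{t+\delta}\chi(s)^2\,ds=\frac{\delta^3}{12}.\tag{15}$$

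**Step 4: the flux balance in $Q_1$.** For $s\ge0$, let $\Phi(s)=\int_s^\infty\min(s',k-s')^+\,ds'$. Then $\Phi=0$ on $[k,\infty)$, and
$$\Phi(0)=\frac{k^2}4,\qquad|\Phi(s)-\Phi(0)|\le\frac{s^2}2,\qquad|\Phi'(s)|\le s,\qquad|\Phi''|\le1.$$
The functions $\xi^2\Phi(\theta)$ and $\xi^2\Phi'(\theta)$ vanish outside $\Sigma$. Their products with $\iota$ therefore belong to $H^1(\Omega)$, and $\iota$ acts as a constant when these products are differentiated.

Take $\varphi=\iota\xi^2\Phi'(\theta)$ in (6). Since $\varphi\,u\cdot\nabla\theta=u\cdot\nabla(\iota\xi^2\Phi(\theta))$, we obtain
$$\int_{\Gamma_e}u_n\,\iota\,\xi^2\Phi(\theta)=-\int_{\Gamma_e}u_n^-\theta\varphi-\kappa(\nabla\theta,\nabla\varphi)\le Y+\kappa(X^2+2XZ).$$
Replacing $\Phi(\theta)$ by $\Phi(0)$ changes the left side by at most $Y/2$. From (15) and (14),
$$\frac{k^2\delta^3}{48}\le\frac32Y+\kappa(X^2+2XZ)\le\kappa(8XZ-2X^2)\le8\kappa Z^2\le8\,\delta\,\ell^2S(t+\delta)^2.$$
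Since $48\cdot8<20^2$, the result follows as $k\uparrow S(t)$. ⋄

**Theorem 1.** *Let $u\in\mathbf H_*$, $\kappa>0$ and $x\in\overline\Omega$.*

*(i) If $0\le b\le1$ and $b=0$ on $\Gamma_e\cap B_T$, then*
$$\theta_b(x)\le\exp\Big(1-\frac{T}{60\sqrt{\kappa\,\mathcal C(u)}}\Big).$$

*(ii) The diffusive density satisfies*
$$\|R_\kappa(u)-\eta(\psi^\sharp)\|_\infty\le\varpi\Big(120\sqrt{\kappa\,\mathcal C(u)}\Big).\tag{16}$$

*Proof.* (i) Let $m\ge0$ be the largest integer with $60m\ell<T$. Applying Lemma 3 $m$ times with $\delta=60\ell$, we get
$$k:=\max_{K(x)\cap\overline\Omega}\theta_b\le S(T-60m\ell)\le3^{-m}\le e^{1-T/(60\ell)}.$$
If $\theta_b(x)>k$, Lemma 2 gives a path in $\{\theta_b>k\}$ from $x$ to $\Gamma_e$. This is impossible, because $K(x)$ is a lasso at $x$.

(ii) The functional $b\mapsto\theta_b(x)$ on $C(\Gamma_e)$ is linear and positive, and it maps $1$ to $1$. It is therefore given by a probability measure $\omega_x$. Applying (i) to continuous functions supported in $\{|\psi-\sigma|>T\}$, we find
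$$\omega_x\{|\psi-\sigma|>T\}\le\min\big(1,e^{1-T/(60\ell)}\big).$$
Integration in $T$ gives $\int|\psi-\sigma|\,d\omega_x\le120\ell$. By Jensen's inequality,
$$|R_\kappa(u)(x)-\eta(\sigma)|\le\int\varpi(|\psi-\sigma|)\,d\omega_x\le\varpi(120\ell).\qquad\diamond$$

**Remark 2.** Part (i) allows any number of inlets and discontinuous data. By (5) and (16), if $\kappa_m\to0$ and $u^m\in\mathbf H_*$ converges weakly in $H^1$ to $u$, then $R_{\kappa_m}(u^m)\to R_0(u)$ uniformly. So the selected density does not depend on which momentum equation the fields $u^m$ satisfy.

### 3.2 Optimality of the Exponent

Let $\Omega$ be the unit disc, let $x_0=[1,0]$, and set
$$\psi_*=x_2(2|x|^2-1),\qquad u_*=\mathrm{rot}\,\psi_*,\qquad\eta(s)=2+s\ \text{ for }|s|\le1,\tag{17}$$
with $\eta$ extended by constants. On $\Gamma$ we have $\psi_*=x_2$, so fluid enters through the left half circle with density $2+x_2$.

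The zero set of $\psi_*$ consists of the horizontal diameter and the circle $|x|^2=1/2$. It is a lasso at every point inside that circle. Outside the circle there are no eddies, since every eddy contains a critical point and $\partial_2\psi_*>0$ there. Hence
$$\psi_*^\sharp=x_2(2|x|^2-1)^+.$$

**Proposition 1.** *For the data (17), there is $c>0$ such that $\|R_\kappa(u_*)-R_0(u_*)\|_\infty\ge c\sqrt\kappa$ for $0<\kappa\le1$.*

*Proof.* In a small disc $V$ centered at $[0,1/\sqrt2]$ we have $R_0=2+\psi_*^+$, $\nabla\psi_*\ne0$ and $\Delta\psi_*=16x_2>0$. There $\Delta R_0$ is a measure that dominates $|\nabla\psi_*|$ times arc length on $\{\psi_*=0\}$.

Choose nonnegative $\chi_1\in C_c^\infty(V)$ and $\chi_2\in C_c^\infty(\mathbb R)$, equal to $1$ at the center of $V$ and at $0$, respectively. Put $\varphi=\chi_1\,\chi_2(\psi_*/\sqrt\kappa)$. Then $(R_0,\Delta\varphi)\ge c_1>0$ uniformly in $\kappa$, and $(R_0,u_*\cdot\nabla\varphi)=0$. By (6),
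$$c_1\kappa\le(R_0-R_\kappa,\ u_*\cdot\nabla\varphi+\kappa\Delta\varphi).$$
The second factor is bounded uniformly in $\kappa$, and its support has area $O(\sqrt\kappa)$. This proves the claim. ⋄

## 4 Existence and Convergence of Weak Solutions

### 4.1 Uniform Estimates

**Lemma 4.** *Let $0\le\kappa\le1$.*

*(i) For $u\in\mathbf H_*$ we have $\mathrm{div}\,M_\kappa(u)=0$, and*
$$(M_\kappa(u)\cdot\nabla y,\zeta)=-(M_\kappa(u)\cdot\nabla\zeta,y)\qquad\forall y\in\mathbb H,\ \zeta\in\mathbb V.$$

*(ii) On bounded subsets of $\mathbb X$, $\|\mathcal B_\kappa(y)-\mathcal B_0(y)\|_{\mathbb V'}\le C\varpi(\sqrt\kappa)$, with $C$ independent of $\kappa$.*

*(iii) If $y^m\rightharpoonup y$ in $\mathbb X$, then $R_\kappa(u^m)\to R_\kappa(u)$ uniformly and $\mathcal B_\kappa(y^m)\to\mathcal B_\kappa(y)$ in $\mathbb V'$.*

*Proof.* (i) By (8) and (16), we can let $\kappa\to0$ in (7) with $b=\eta(\psi)$. Thus (7) also holds for $\kappa=0$ and $\theta=R_0(u)$. Since $M_\kappa(u)\in L^4$, the identity extends to $\varphi\in W^{1,4/3}(\Omega)$. Now take $\varphi=y\cdot\zeta$, which vanishes on $\Gamma_e$.

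(ii) Subtracting the identities (7) for $\kappa$ and for $0$ gives
$$\kappa(\nabla R_\kappa,\nabla\varphi)=\big((R_\kappa-R_0)u,\nabla\varphi\big)-\int_{\Gamma_e}u_n^+(R_\kappa-R_0)\varphi.$$
By (F2), $\|M_\kappa-M_0\|_4\le C\|u\|_{H^1}\|R_\kappa-R_0\|_\infty$. The claim follows from (16) and the concavity of $\varpi$.

(iii) We have $u^m\to u$ in $L^4(\Omega)$ and in $L^4(\Gamma)$, and $Nu^m\to Nu$ uniformly. For $\kappa=0$, the densities converge uniformly by (5). For $\kappa>0$, they are bounded in $W^{1,4}$ by (8), and every limit point solves (7) for $u$. So they converge uniformly, and (7) with (F2) gives convergence of their gradients in $L^4$.

In both cases $M_\kappa(u^m)\to M_\kappa(u)$ in $L^4$. Hence $\mathcal B_\kappa(y^m)\rightharpoonup\mathcal B_\kappa(y)$ in $L^{4/3}$, and the natural map $L^{4/3}\to\mathbb V'$ is compact. ⋄

**Lemma 5.** *The sets $\mathcal S_\kappa$ are bounded in $\mathbb H$, uniformly in $\kappa\in[0,1]$ and $\nu\ge1$.*

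*Proof.* Each $h\in\mathcal U$ has a lifting $[\mathrm{rot}\,\Psi,W]$ with $\|\Psi\|_{H^2}+\|W\|_{H^1}\le C$. For small $\varepsilon>0$, let $\vartheta$ be Hopf's cutoff [8, Chapter III]. It is a $C^2$ function with values in $[0,1]$, equal to $1$ near $\Gamma_e$ and supported within distance $\varepsilon$ of $\Gamma_e$, with $|\nabla\vartheta|\le\varepsilon/\mathrm{dist}(\cdot,\Gamma_e)$. Let $\vartheta_1$ be an ordinary cutoff, equal to $1$ near $\Gamma$ and supported within distance $\varepsilon$ of $\Gamma$.

Then $y_h=[\mathrm{rot}(\vartheta\Psi),\vartheta_1W]$ lifts $h$, and $\|y_h\|_{H^1}\le C_\varepsilon$. For $[v,z]\in\mathbb V$, the Hardy and Hölder inequalities give
$$\big\||y_h|\,|v|\big\|\le C\big(\varepsilon\|\Psi\|_\infty+\varepsilon^{1/8}(\|\nabla\Psi\|_8+\|W\|_8)\big)\|v\|_{H^1}\le C\varepsilon^{1/8}\|v\|_{H^1}.$$

Write a solution as $y=y_h+\hat y$. By (11) and Lemma 4(i),
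$$a(\hat y,\hat y)=-a(y_h,\hat y)+\nu^{-1}\big[(M_\kappa(u)\cdot\nabla\hat y,y_h)+(R_\kappa(u)F,\hat y)\big].$$
We have $0<R_\kappa\le\sup\eta$. Since $\mathcal U$ is bounded, interpolation between the two estimates in (8) gives $\kappa\|\nabla R_\kappa(u)\|_3\le C\|u\|_{H^1}^{2/3}$. Therefore
$$c_0\|\hat y\|_{H^1}^2\le C\varepsilon^{1/8}\|\hat y\|_{H^1}^2+C_\varepsilon\big(1+\|\hat y\|_{H^1}^{2/3}\big)\|\hat y\|_{H^1}.$$
It suffices to fix $\varepsilon$ with $C\varepsilon^{1/8}\le c_0/2$. ⋄

### 4.2 Weak Solutions

**Theorem 2.** *Assume (10).*

*(i) For all $\nu\ge1$, $\kappa\in[0,1]$ and $h\in\mathcal U$, problem $(P_\kappa)$ has a weak solution. Solutions of $(P_0)$ are weak solutions of (1), with viscosities multiplied by $\nu$. Their density is continuous and equals $\eta(\psi)$ on $\Gamma_e$.*

*(ii) Let $\kappa_m\to0$ and $y^m\in\mathcal S_{\kappa_m}$. Along a subsequence, $y^m\rightharpoonup y\in\mathcal S_0$ and $R_{\kappa_m}(u^m)\to\eta((Nu)^\sharp)$ uniformly. If the boundary data converge strongly, this subsequence converges strongly in $H^1$.*

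*(iii) If $\eta$ is Lipschitz, there are $\nu_*$ and $C$ with the following property. For $\nu\ge\nu_*$ and $h\in\mathcal U$, the solution $y^0$ of $(P_0)$ is unique, and every solution $y^\kappa$ of $(P_\kappa)$ with the same datum satisfies*
$$\|y^\kappa-y^0\|_{H^1}+\|R_\kappa(u^\kappa)-R_0(u^0)\|_\infty\le C\sqrt\kappa.\tag{18}$$

*Proof.* Let $\mathcal A:\mathbb V\to\mathbb V'$ be the isomorphism defined by $a$. Let $\mathcal Lh$ be the lifting of $h$ with $a(\mathcal Lh,\cdot)=0$ on $\mathbb V$. Then $(P_\kappa)$ reads
$$y=\mathcal Lh-\nu^{-1}\mathcal A^{-1}\mathcal B_\kappa(y).\tag{19}$$

(i) The nonlinear term is continuous and compact by Lemma 4(iii). Multiplying it by $s\in(0,1]$ amounts to replacing $\nu$ by $\nu/s$. So Lemma 5 and the Leray–Schauder theorem give a solution. For $\kappa=0$, the continuity equation holds by Lemma 4(i), and $\psi^\sharp=\psi$ on $\Gamma_e$.

(ii) By Lemma 5, a subsequence converges weakly to some $y\in\mathbb X$. The densities converge by Remark 2. By Lemma 4(ii)–(iii), $\mathcal B_{\kappa_m}(y^m)\to\mathcal B_0(y)$ in $\mathbb V'$. The remaining assertions follow from (19).

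(iii) By (5), the map $R_0:\mathbf H_\sigma\to L^\infty$ is Lipschitz. Hence $\mathcal B_0:\mathbb H\to\mathbb V'$ is Lipschitz on bounded sets. By (19) and Lemmas 4(ii) and 5, any solutions $y^\kappa$ and $y^0$ with the same datum satisfy
$$\|y^\kappa-y^0\|_{H^1}\le\frac{C_1}\nu\big(\sqrt\kappa+\|y^\kappa-y^0\|_{H^1}\big).$$
Take $\nu_*=\max(1,2C_1)$. The case $\kappa=0$ gives uniqueness. The case $\kappa>0$, with (5) and (16), gives (18). ⋄

**Corollary 1.** *Take the data (17), $F=0$, and the boundary values of $y_*=[u_*,-8x_2]$. Let $x_*=[0,1/\sqrt6]$. For all sufficiently large $\nu$, the solutions of $(P_\kappa)$ converge as $\kappa\to0$ to a solution of (1) with*
$$\rho(x_*)-\eta(\psi(x_*))>\tfrac14.$$
*Its density is not of the form $\tilde\eta(\psi)$ for any function $\tilde\eta$.*

*Proof.* Convergence follows from Theorem 2(iii). The function $w_*=-8x_2$ is harmonic and equals $\frac12\mathrm{rot}\,u_*$. The vectors $\Delta u_*$ and $\mathrm{rot}\,w_*$ are constant. Hence $y_*=\mathcal L\gamma y_*$, and (19) with Lemma 5 gives $\|y^0-y_*\|_{H^1}\le C/\nu$.

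By (5), as $\nu\to\infty$,
$$\psi^\sharp(x_*)\to0,\qquad\psi(x_*)\to-\frac2{3\sqrt6}\in\Big(-1,-\frac14\Big).$$
This proves the inequality. Finally, $\psi$ takes the value $\psi(x_*)$ at a point of the inlet, and the density there is $\eta(\psi(x_*))\ne\rho(x_*)$. ⋄

## 5 Existence and Convergence of Optimal Solutions

**Theorem 3.** *Assume (10). For each $\kappa\in[0,1]$, problem (12) has an optimal solution, and $j_0\le\liminf_{\kappa\to0}j_\kappa$. If $\eta$ is Lipschitz and $\nu\ge\nu_*$, then*
$$|j_\kappa-j_0|\le C\sqrt\kappa,$$
*and every weak limit point of optimal solutions as $\kappa\to0$ is optimal for $\kappa=0$.*

*Proof.* By Theorem 2(i) and Lemmas 4(iii) and 5, the set $\mathcal S_\kappa$ is nonempty and weakly sequentially compact. The functional $I$ is convex and continuous, and the density term is weakly sequentially continuous. Hence the minimum is attained.

Let $\kappa_m\to0$, and let $y^m$ be optimal for $\kappa_m$. By Theorem 2(ii), a subsequence converges weakly to some $y\in\mathcal S_0$, and along it
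$$j_0\le J_0(y)\le\liminf j_{\kappa_m}.$$
Under the additional hypotheses, (18) gives $|J_\kappa(y^\kappa)-J_0(y^0)|\le C\sqrt\kappa$ for any two states with the same control. Every control has a state in both problems, so $|j_\kappa-j_0|\le C\sqrt\kappa$. The last display then gives $J_0(y)=j_0$. ⋄

**Remark 3.** For small viscosities we do not claim that every solution of $(P_0)$ is a limit of diffusive solutions, or that $j_\kappa\to j_0$.

## 6 Necessary Optimality Conditions

The map $\psi\mapsto\psi^\sharp$ is nonlocal. We differentiate it under the following condition.

**Definition 2.** A point $P\in Q$ is a *gate* of $x$ for $\psi$ if there are lassos $K^+$ and $K^-$ at $x$ such that $\pm(\psi-\psi(P))>0$ on $K^\pm\setminus\{P\}$.

Two cases illustrate the definition when $\psi$ is $C^2$ near $K(x)$.

- Suppose that $K(x)$ is an arc without stagnation points, transversal to $\Gamma_e$. Then $x$ is its own gate: take arcs from $x$ to $\Gamma_e$ along the two sides of $K(x)$.
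- Suppose that $x$ lies inside an interior homoclinic loop of a nondegenerate saddle, whose other two separatrices reach $\Gamma_e$ in the same regular way. Then the saddle is the gate: take closed curves through it just inside and just outside the loop, and join them to $\Gamma_e$ along the two sides of a separatrix.

**Lemma 6.** *If $P$ is a gate of $x$, then for every $\varphi\in C(Q)$,*
$$(\psi+t\varphi)^\sharp(x)=\psi(P)+t\varphi(P)+o(t)\qquad(t\to0).\tag{20}$$
*In particular, the gate is unique. Points of the same eddy that have gates have the same gate.*

*Proof.* The lassos $K^\pm$ intersect, and they can do so only at $P$. Let $P_t$ minimize $\psi+t\varphi$ on $K^+$. Then $P_t\to P$, and (4) gives $(\psi+t\varphi)^\sharp(x)\ge\psi(P)+t\varphi(P_t)$. The upper bound follows in the same way from $K^-$.

Now join two points of an eddy by a path in that eddy. By the Hausdorff limit argument of Lemma 1, this path lies in an eddy of $\psi+t\varphi$ for small $t$. So $(\psi+t\varphi)^\sharp$ agrees at the two points. By (20), every $\varphi$ agrees at their gates. ⋄

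**Theorem 4.** *Assume (10) and $\eta\in C^1(\mathbb R)$. Let $\tilde y=[\tilde u,\tilde w]$ be optimal for (12) with $\kappa=0$, and put $\tilde\psi=N\tilde u$ and $\tilde\rho=R_0(\tilde u)$. Suppose that almost every $x\in\Omega$ has a gate $P(x)$ for $\tilde\psi$. Then there are $\lambda_0\ge0$ and $\Lambda\in\mathbb V$, not both zero, such that for every $e=[v,z]\in\mathbb X-\tilde y$,*
$$\lambda_0I'(\tilde y)e+\nu a(e,\Lambda)+\big(\tilde\rho\,(\tilde u\cdot\nabla e+v\cdot\nabla\tilde y),\Lambda\big)+\int_\Omega q(x)\,(Nv)(P(x))\,dx\ge0,\tag{21}$$
*where*
$$q=\eta'(\tilde\psi^\sharp)\big[\lambda_0\beta_4(\tilde\rho-\rho_d)+(\tilde u\cdot\nabla\tilde y-F)\cdot\Lambda\big].$$
*Equality holds in (21) for $e\in\mathbb V$.*

*Proof.* We first show that $R_0:\mathbf H_\sigma\to L^6$ is Fréchet differentiable at $\tilde u$, with
$$R_0'v=\eta'(\tilde\psi^\sharp)\,(Nv)\circ P.$$
Let $v^m\rightharpoonup v$ and $t_m\to0$. Then $Nv^m\to Nv$ uniformly. By (5) and (20), the quotients $t_m^{-1}[R_0(\tilde u+t_mv^m)-R_0(\tilde u)]$ are uniformly bounded and converge almost everywhere to $R_0'v$. They therefore converge in $L^6$. Also $R_0'v^m\to R_0'v$. Weak compactness of the unit ball now gives Fréchet differentiability.

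It follows that $J_0$ and $\mathcal B_0:\mathbb H\to L^{6/5}$ are Fréchet differentiable at $\tilde y$. Since we have differentiability at this point only, we use the fixed point method of Halkin [9]. Define $\mathcal G:\mathbb H\to\mathbb V'$ by $\mathcal G(y)=\nu a(y,\cdot)+\mathcal B_0(y)$, and put
$$\mathcal D=[J_0'(\tilde y),\mathcal G'(\tilde y)]:\mathbb H\to\mathbb R\times\mathbb V'.$$
The map $L^{6/5}\to\mathbb V'$ is compact, so $\mathcal D|_{\mathbb V}$ is Fredholm. Let $\pi$ be the quotient map onto the finite-dimensional space $(\mathbb R\times\mathbb V')/\mathcal D(\mathbb V)$. Consider the convex set
$$\mathcal W=\{\mathcal De+[s,0]:\ e\in\mathbb X-\tilde y,\ s\ge0\}.$$
If $0$ is not interior to $\pi\mathcal W$, separation gives a nonzero pair $[\lambda_0,\Lambda]$ that is nonnegative on $\mathcal W$. This yields $\lambda_0\ge0$ and (21). Equality holds on $\mathbb V$ because $\mathbb X+\mathbb V=\mathbb X$.

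Suppose instead that $0$ is interior to $\pi\mathcal W$. Choose a simplex around $0$ with vertices in $\pi\mathcal W$. Barycentric coordinates in this simplex, together with a bounded right inverse of $\mathcal D:\mathbb V\to\mathcal D(\mathbb V)$, represent every small element of $\mathbb R\times\mathbb V'$ as $\mathcal De+[s,0]$. Here $e\in\mathbb X-\tilde y$ and $s\ge0$ depend continuously and affinely on that element.

Apply this to the elements $[-\varepsilon,\phi]$, with $\varepsilon>0$ small and $\|\phi\|_{\mathbb V'}\le\varepsilon$. We obtain a bounded continuous map $\phi\mapsto e(\phi)\in\mathbb X-\tilde y$ with
$$\mathcal G'(\tilde y)e(\phi)=\phi,\qquad J_0'(\tilde y)e(\phi)\le-\varepsilon.$$
For small $t>0$, the map
$$\phi\mapsto\phi-t^{-1}\mathcal G(\tilde y+te(\phi))=\mathcal B_0'(\tilde y)e(\phi)-t^{-1}\big[\mathcal B_0(\tilde y+te(\phi))-\mathcal B_0(\tilde y)\big]$$
is continuous and compact, and it sends the ball $\|\phi\|_{\mathbb V'}\le\varepsilon$ into itself. By Schauder's theorem it has a fixed point $\phi$. Then $\tilde y+te(\phi)\in\mathcal S_0$, and its cost is at most $J_0(\tilde y)-\varepsilon t+o(t)$. This contradicts optimality. ⋄

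**Remark 4.** The equality case of (21) is the adjoint equation. Under rule (2), as in [13], the density contributes a distributed term of the form $\int_\Omega q\,Nv$. For the selected density, an eddy $E$ with gate $P_E$ contributes instead
$$\Big(\int_{E\cap\Omega}q\,dx\Big)\,(Nv)(P_E).$$
Thus the sensitivity of the whole eddy enters the adjoint vorticity equation as a Dirac mass at its gate.
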